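\documentclass[conference,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\Rep}{\mathcal R}
\newcommand{\Sym}{\mathcal S}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\namen}[1]{\textsc{#1}}

\begin{document}

\title{Dimension-Free Stable Recovery from the Magnitude of Interleaved Fourier Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the magnitudes of one discrete Fourier transform of length $O(n)$ determine every signal $x\in\C^n$
with a stability constant independent of $n$, if each entry of $x$ is first copied to a bounded number of random
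positions in a zero vector. Recovery is up to global phase, or up to global sign if the padded vector is also
symmetrized. The condition number can be made arbitrarily close to the smallest value possible for any frame.
Dimension-free stability persists when only $(4+\eta)n$ of the magnitudes are kept, for any $\eta>0$, and
$O(s\log(en/s))$ of them suffice for $s$-sparse signals. From the full set of magnitudes, the Gerchberg--Saxton
iteration with a spectral start recovers every signal in nearly linear time, with an error proportional to the noise.
All of this follows from a central limit theorem for the Fourier coefficients which holds for all signals
simultaneously.
\end{abstract}

\section{Introduction}

In \emph{phase retrieval} one asks three things of a measurement design for signals in $\C^n$. It should use few
measurements, it should be stable for all signals, and it should be as cheap to apply and to invert as a Fourier
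transform. About $4n$ measurements are necessary for injectivity, see \namen{Balan} et al. \cite{BCE06} and
\namen{Heinosaari} et al. \cite{HMW13}. Independent Gaussian measurements meet the first two requirements. They are
stable at $O(n)$ measurements \cite{BCMN14,CL14} and, as \namen{Eldar} and \namen{Mendelson} \cite{EM14} showed in the
real case, at $O(s\log(en/s))$ measurements for $s$-sparse signals. \namen{Xia}, \namen{Xu} and \namen{Xu} \cite{XXX24}
proved that their condition number is asymptotically the best possible. But a Gaussian matrix has no fast transform.

\namen{Walk} and \namen{Jung} \cite{WJ13} proposed to rearrange the signal before a single Fourier transform. They pad
$x$ with zeros and append a mirrored conjugate copy. The resulting $4n-1$ magnitudes ($4n-3$ if the first entry is
real) determine $x$ up to sign. Their stability estimate comes from a lower bound for the norm of a convolution, the
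\emph{restricted norm multiplicativity property} (RNMP), see also \cite{WJP14}. Its constant necessarily decays
exponentially in $n$. Indeed, the real trigonometric polynomials $\cos^{2n-2}(\vartheta/2)$ and
$\sin^{2n-2}(\vartheta/2)$ have degree $n-1$ and norms of order $n^{-1/4}$, while their product never exceeds $4^{1-n}$.

Most later work on Fourier designs uses masks. \namen{Bandeira}, \namen{Chen} and \namen{Mixon} \cite{BCM13} obtained
injectivity and efficient recovery from $O(\log n)$ masked transforms. For a fixed signal and random masks,
\namen{Cand\`es}, \namen{Li} and \namen{Soltanolkotabi} \cite{CLS13} proved recovery by PhaseLift from $O(\log^4n)$
masks. \namen{Gross}, \namen{Krahmer} and \namen{Kueng} \cite{GKK14} reduced this to $O(\log^2 n)$, and the order
$\log n$ was reached recently by \namen{Huang} and \namen{Li} \cite{HL26} and \namen{Cai} et al. \cite{CJWX26}. For
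stability over all signals, masks cannot avoid this logarithm. With $L$ masks the magnitudes of a canonical basis vector
are constant on each of the $L$ patterns. If the measurement map is $1$-Lipschitz, these $n$ data vectors lie in an
$L$-dimensional unit ball, so two of them are within $2/(n^{1/L}-1)$ of each other. Spectra of Sidon type give
dimension-free estimates without masks, see \namen{Christ}, \namen{Pineau} and \namen{Taylor} \cite{CPT22}, but they
require a transform of at least quadratic length.

Here we return to the idea of \cite{WJ13} and show that copying and zero padding alone can meet all three
requirements. We copy each entry to $r$ random positions in a zero vector of length $m=O(n)$, where $r$ does not depend
on $n$. Theorem~\ref{thm:rgp} states that the Fourier coefficients of \emph{every} pair of signals are then distributed
almost like Gaussian measurements of that pair. From this we obtain an almost optimal condition number
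(Theorem~\ref{thm:stable}), dimension-free stability from $(4+\eta)n$ magnitudes and from $O(s\log(en/s))$ magnitudes in
the sparse case (Theorem~\ref{thm:few}), and stable recovery in nearly linear time (Theorem~\ref{thm:algo}). The sparse
case supplies the additional randomization that \cite{WJ13} found to be missing for randomly chosen Fourier samples. To
our knowledge, no design with $O(n)$ measurements and an $O(n\log n)$ transform was known to be stable for all signals
with a constant independent of $n$.

\section{Repetition, Interleaving and the Restricted Gaussian Property}

Let $n\geq2$ and $[n]:=\{1,\dots,n\}$. We write $F$ for the unitary $m\times m$ Fourier matrix with entries
$m^{-1/2}\chi_a(t)$, where $\chi_a(t):=e^{2\pi i at/m}$ and $a,t\in\Z_m$, and $\Gamma$ for the time reversal on $\Z_m$.
Vectors carry the Euclidean norm. For functions of the frequency $t$ we use the average $\E_t:=\frac1m\sum_t$ and the
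norm $\Norm{f}_{L^2}:=(\E_t|f|^2)^{1/2}$.

Put $M:=\lfloor (m-1)/2\rfloor$. An \emph{interleaver} with $r$ repetitions is an injective map
$a\colon[n]\times[r]\to[M]$. For $x\in\C^n$ let $\Rep x\in\C^m$ have the entry $x_j/\sqrt r$ at each position $a(j,l)$
and zeros elsewhere. Its Fourier transform is, up to normalization,
\begin{equation}
  Ax:=\sqrt m\,F\Rep x=\frac1{\sqrt r}\sum_{j=1}^n\sum_{l=1}^r x_j\,\chi_{a(j,l)} .
\end{equation}
Symmetrizing the padded vector as in \cite{WJ13} gives
\begin{equation}
  \Sym x:=\frac1{\sqrt2}\big(\Rep x+\Gamma\overline{\Rep x}\big),\qquad \sqrt m\,F\Sym x=\sqrt2\,\re Ax .
\end{equation}
The two summands of $\Sym x$ have disjoint supports, so both $A$ and $\sqrt2\re A$ preserve norms. We treat the two
designs together by letting
\begin{equation}
  (\K,B)=(\C,A)\qquad\text{or}\qquad(\K,B)=(\R,\sqrt2\re A).\label{eq:cases}
\end{equation}
In the second case $\C^n$ is regarded as a real space of dimension $2n$, and its inner product is the real part of the
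usual one. In both cases $B$ is a $\K$-linear isometry into the $\K$-valued functions on $\Z_m$, and each of $B$ and
$B^*$ costs one fast Fourier transform. A standard $\K$-Gaussian variable $G$ is normalized by $\E|G|^2=1$.

\begin{definition}
  The map $B$ has the \emph{restricted Gaussian property} with constant $\varepsilon$ ($\varepsilon$-RGP) if for every
  orthonormal pair $u,v$ a uniformly distributed $t\in\Z_m$ can be coupled with a pair of independent standard
  $\K$-Gaussians $G_1,G_2$ such that
  \begin{equation}
    \E|Bu(t)-G_1|^2+\E|Bv(t)-G_2|^2\leq\varepsilon^2 .\label{eq:rgp}
  \end{equation}
\end{definition}

Equivalently, the empirical law of $(Bu,Bv)$ is within $\varepsilon$ of the Gaussian law in the Wasserstein distance
$W_2$. For matrices with independent rows, uniform Wasserstein estimates were studied by \namen{Bartl} and
\namen{Mendelson} \cite{BM22}. Our main result establishes such an estimate for a single Fourier transform.

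\begin{theorem}[RGP for random interleavers]\label{thm:rgp}
  For every $\varepsilon>0$ there is $r_0$ with the following property. Let $r\geq r_0$, $n\geq2$ and $m\geq r^4n$, and
  choose the interleaver uniformly at random. Then, with probability at least $1-1/n$, both maps in \eqref{eq:cases}
  have the $\varepsilon$-RGP.
\end{theorem}

Note that repetition cannot be dispensed with. If $r=1$ and $m=O(n)$, then by Szemer\'edi's theorem the occupied
positions contain long arithmetic progressions, and these carry Dirichlet kernels. Note also that \eqref{eq:rgp} gives
$\big|\E_t|Ax|-\frac{\sqrt\pi}2\Norm{x}\big|\leq\varepsilon\Norm{x}$ for all $x$. So one Fourier transform produces an
almost Euclidean subspace of $\ell_1^m$ of proportional dimension, as in the theorem of \namen{Figiel},
\namen{Lindenstrauss} and \namen{Milman} \cite{FLM77}.

The idea of the proof is as follows. We add the terms of $Ax$ one at a time, the large entries first, and discard a term
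if its frequency resonates with what has been built so far. The remaining terms obey a central limit theorem, by the
product argument of \namen{Salem} and \namen{Zygmund} for lacunary series \cite{SZ47}. A signal chosen after seeing the
interleaver can force resonances, but a counting argument limits them to about $8$ of the $r$ copies per entry. The
discarded terms therefore carry a fraction $O(1/r)$ of the energy. Sorting coefficients into dyadic blocks and counting
the blocks is familiar from \namen{Bourgain}'s work on $\Lambda(p)$ sets \cite{Bou89}, and repetition followed by
interleaving from repeat--accumulate codes \cite{DJM98}.

\begin{lemma}\label{lem:clt}
  Let $r\geq40$, $m\geq r^4n$ and $1\leq R\leq\sqrt r$. With probability at least $1-1/n$, a uniformly random
  interleaver satisfies
  \begin{equation}
    \Big|\E_t\,e^{i\re Ax(t)}-e^{-\Norm{x}^2/4}\Big|\leq\frac{17R^3}{\sqrt r}
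    \qquad\text{for all }x\in\C^n\text{ with }\Norm{x}\leq R .\label{eq:clt}
  \end{equation}
\end{lemma}

\begin{proof}
  In this proof $v$ and $w$ run through the powers of two in $[1,n]$. Define thresholds and grid steps by
  \begin{equation*}
    \theta_w:=r^{-1}(wn)^{-1/4},\qquad h_w:=R\sqrt r\,\theta_w .
  \end{equation*}
  Summing a geometric series gives
  \begin{equation}
    \sum_w rw\,\theta_w^2=\frac1r\sum_w\sqrt{\frac wn}\leq\frac{3.5}r .\label{eq:theta}
  \end{equation}

  \emph{Step 1: Counting quantized signals.} Let $Q_w$ consist of the points of $h_w(\Z+i\Z)$ of modulus at most
  $R/\sqrt w$. Since $R/(\sqrt w\,h_w)=\sqrt r\,(n/w)^{1/4}\geq1$, we have $|Q_w|\leq9r\sqrt{n/w}$. A \emph{list of depth
  $w$} consists of disjoint sets $J_1,J_2,J_4,\dots,J_w\subset[n]$ with $|J_v|\leq v$, together with values
  $y_j\in Q_v$ for $j\in J_v$. There are at most $(en/v)^v$ choices for $J_v$. Using $\sum_{v\leq w}v\leq2w$ and
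  $\sum_{v\leq w}v\log_2(w/v)\leq2w$, we bound the number of lists of depth $w$ by
  \begin{equation}
    \prod_{v\leq w}\Big(9er\,(n/v)^{3/2}\Big)^v\leq\Big(9er\,(n/w)^{3/2}\Big)^{2w}2^{3w}
    \leq\Big(5000\,r^2(n/w)^3\Big)^w .\label{eq:count}
  \end{equation}

  \emph{Step 2: Accepting and rejecting copies.} Given a list and an interleaver, we build a unimodular function $f$ on
  $\Z_m$, starting from $f=1$. We go through the blocks $J_1,J_2,J_4,\dots$ in this order, and within the block $J_v$
  through the copies $(j,l)\in J_v\times[r]$ in lexicographic order. The copy with position $a=a(j,l)$ is
  \emph{accepted} if the current function satisfies
  \begin{equation}
    |\E_t\,f\chi_b|\leq\theta_v\qquad\text{for all }b\in\{a,-a,2a,-2a\}.\label{eq:accept}
  \end{equation}
  In that case we multiply $f$ by $\exp(i\re(y_j\chi_a/\sqrt r))$. Otherwise the copy is \emph{rejected} and $f$ is left
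  unchanged.

  Fix a list of depth $w$ and reveal the random positions in the order in which they are used. Consider a copy in the
  last block $J_w$. The current $f$ is determined by the earlier positions. By Parseval's identity
  $\sum_b|\E_tf\chi_b|^2=1$, and each of the four maps $a\mapsto\pm a,\pm2a$ is injective from $[M]$ to $\Z_m$. Hence at
  most $4\theta_w^{-2}=4r^2\sqrt{wn}$ positions violate \eqref{eq:accept}. The new position is uniform on at least
  $M-rn\geq m/3$ free positions. So its conditional probability of rejection is at most
  \begin{equation*}
    p:=12\,r^{-2}\sqrt{w/n}.
  \end{equation*}
  The probability that at least $8w$ copies in the last block are rejected is therefore at most
  \begin{equation}
    \binom{rw}{8w}p^{8w}\leq\Big(\frac{erp}8\Big)^{8w}\leq\Big((4.1/r)^8(w/n)^4\Big)^w .\label{eq:reject}
  \end{equation}
  For $r\geq40$ the product of the right-hand sides of \eqref{eq:count} and \eqref{eq:reject} is at most
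  $(w/(10n))^w\leq w10^{-w}/n$. The sum over $w$ is less than $1/n$. So with probability at least $1-1/n$ the interleaver
  has the following property:
  \begin{equation}
    \text{for all $w$, every list of depth $w$ has fewer than $8w$ rejections in its last block.}\label{eq:good}
  \end{equation}
  We fix such an interleaver. The rest of the proof is deterministic.

  \emph{Step 3: The rejected copies have little energy.} Let $\Norm{x}\leq R$. Rank the indices by decreasing $|x_j|$,
  and let $J_w$ contain those with ranks from $w$ to $\min\{2w-1,n\}$. Put $\mu_w:=\max_{j\in J_w}|x_j|$. Then
  $\mu_w\leq R/\sqrt w$. For $w\geq2$ we also have $\frac w2\mu_w^2\leq\sum_{j\in J_{w/2}}|x_j|^2$, and therefore
  \begin{equation}
    \sum_w w\mu_w^2\leq3R^2.\label{eq:mu}
  \end{equation}
  For $j\in J_w$ obtain $y_j\in Q_w$ by rounding the real and imaginary parts of $x_j$ towards zero. Then
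  $|y_j|\leq|x_j|$, and \eqref{eq:theta} gives $\Norm{x-y}^2\leq2\sum_wwh_w^2\leq7R^2/r$.

  Run the procedure of Step 2 on this list. Its decisions in the block $J_w$ depend only on the blocks up to $J_w$,
  which form a list of depth $w$. So \eqref{eq:good} applies to every block. Let $z\in\C^m$ be the vector $\Rep y$ with
  all rejected copies set to zero. By \eqref{eq:mu},
  \begin{equation}
    \Norm{\Rep x-z}\leq\Norm{x-y}+\Big(\sum_w8w\frac{\mu_w^2}r\Big)^{1/2}
    \leq(\sqrt7+\sqrt{24})\frac R{\sqrt r}\leq\frac{8R}{\sqrt r}.\label{eq:energy}
  \end{equation}
  The procedure ends with the function $f_{\rm end}=\exp(i\re\sqrt m\,Fz)$.

  \emph{Step 4: The accepted copies obey a central limit theorem.} Consider an accepted copy in the block $J_w$, with
  position $a$ and coefficient $c=y_j/\sqrt r$. Note that $|c|\leq R/\sqrt r\leq1$. By Taylor's formula,
  \begin{equation*}
    e^{i\re(c\chi_a)}=1-\frac{|c|^2}4+i\re(c\chi_a)-\frac14\re(c^2\chi_{2a})+\rho,\qquad|\rho|\leq\frac{|c|^3}6 .
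  \end{equation*}
  Multiply by the current $f$ and average over $t$. From \eqref{eq:accept} and
  $\big|1-|c|^2/4-e^{-|c|^2/4}\big|\leq|c|^4/32$ we get
  \begin{equation*}
    \Big|\E_t\big(fe^{i\re(c\chi_a)}\big)-e^{-|c|^2/4}\,\E_tf\Big|\leq2|c|\theta_w+|c|^3 .
  \end{equation*}
  The factors $e^{-|c|^2/4}$ are at most one, so these errors add up along the procedure. The Cauchy--Schwarz
  inequality, \eqref{eq:theta} and $\Norm{z}\leq R$ yield
  \begin{equation}
    \Big|\E_tf_{\rm end}-e^{-\Norm{z}^2/4}\Big|\leq2R\sqrt{\frac{3.5}r}+\frac{R^3}{\sqrt r}\leq\frac{4R+R^3}{\sqrt r}.
    \label{eq:end}
  \end{equation}
  By Parseval's identity and \eqref{eq:energy}, $\E_tf_{\rm end}$ differs from $\E_te^{i\re Ax}$ by at most $8R/\sqrt r$.
  The function $\lambda\mapsto e^{-\lambda^2/4}$ is $\frac12$-Lipschitz, so $e^{-\Norm{z}^2/4}$ differs from
  $e^{-\Norm{x}^2/4}$ by at most $4R/\sqrt r$. Together with \eqref{eq:end} and $R\geq1$ this proves \eqref{eq:clt}.
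\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rgp}]
  Apply Lemma~\ref{lem:clt} with $R=r^{1/8}$, so that the error in \eqref{eq:clt} is $17r^{-1/8}$. We claim that for
  large $r$ this estimate implies the $\varepsilon$-RGP, whatever $n$ and $m$ are. Otherwise, for one of the two cases in
  \eqref{eq:cases}, there is a sequence of interleavers satisfying \eqref{eq:clt} with $r\to\infty$, and of orthonormal
  pairs $u,v$, such that the laws of $(Bu,Bv)$ stay at $W_2$-distance at least $\varepsilon$ from the Gaussian law.

  The characteristic function of $(Bu,Bv)$ at $\xi\in\K^2$ is $\E_te^{i\re Ax}$, where $x=\xi_1u+\xi_2v$ for $\K=\C$ and
  $x=\sqrt2(\xi_1u+\xi_2v)$ for $\K=\R$. By \eqref{eq:clt} it converges to $e^{-|\xi|^2/4}$ and $e^{-|\xi|^2/2}$,
  respectively, which is the characteristic function of $(G_1,G_2)$. So the laws converge weakly by L\'evy's theorem.
  Since $B$ is an isometry, all of them have second moment $2$, as does the limit. Weak convergence together with
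  convergence of the second moments implies convergence in $W_2$ \cite[Thm.~6.9]{Vil09}. This is a contradiction.
\end{proof}

\section{Recovery from the Magnitude of Interleaved Fourier Measurements}

Signals are compared modulo the unimodular scalars $\omega\in\K$. We put
\begin{equation*}
  d(x,y):=\min_{|\omega|=1}\Norm{x-\omega y},\qquad D(x,y):=\max_{|\omega|=1}\Norm{x-\omega y}.
\end{equation*}
For the symmetrized design $d(x,y)D(x,y)=\Norm{x-y}\Norm{x+y}$, which is the quantity used in \cite{WJ13}. Call
$(x',y')$ a \emph{normalized pair} if $x'\perp y'$ and $\Norm{x'}^2+\Norm{y'}^2=1$, and write
\begin{equation*}
  \Delta_{x',y'}:=\big||Bx'|-|By'|\big| .
\end{equation*}
It is known that stability need only be checked on orthogonal pairs \cite{AAFG24,FOPT24}. We include the short proof of
the form we use.

\begin{lemma}\label{lem:orth}
  If $d(x,y)>0$, there is a normalized pair $(x',y')$ in the $\K$-span of $x$ and $y$ such that, at every frequency,
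  \begin{equation}
    \big||Bx|-|By|\big|\geq d(x,y)\,\Delta_{x',y'},\qquad
    \big||Bx|^2-|By|^2\big|\geq d(x,y)D(x,y)\,\Delta_{x',y'}^2 .\label{eq:orth}
  \end{equation}
\end{lemma}

\begin{proof}
  Multiply $y$ by a unimodular scalar so that $\langle x,y\rangle\geq0$. With $p:=(x+y)/2$ and $h:=(x-y)/2$ we have
  $D=2\Norm{p}$ and $d=2\Norm{h}$, and $\langle p,h\rangle$ is real. Put $\lambda:=D/d\geq1$. Then
  $x':=(p+\lambda h)/D$ and $y':=(p-\lambda h)/D$ form a normalized pair. Fix a frequency and let
  $N(\nu):=|Bp+\nu Bh|+|Bp-\nu Bh|$ for real $\nu$. Expanding the squares gives
  \begin{equation*}
    \big||Bx|^2-|By|^2\big|=dD\,\big||Bx'|^2-|By'|^2\big|=d\,\Delta_{x',y'}\,N(\lambda).
  \end{equation*}
  The middle term is at least $dD\Delta_{x',y'}^2$. The left term equals $\big||Bx|-|By|\big|N(1)$, and
  $N(\lambda)\geq N(1)$ because $N$ is even and convex. This gives the first inequality if $N(1)>0$. If $N(1)=0$, both of
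  its sides vanish.
\end{proof}

A normalized pair has the form $(\alpha_1u,\alpha_2v)$ with $u,v$ orthonormal, $\alpha_1,\alpha_2\geq0$ and
$\alpha_1^2+\alpha_2^2=1$. In the coupling \eqref{eq:rgp} the Cauchy--Schwarz inequality gives
\begin{equation}
  \E\big(\Delta_{x',y'}(t)-Z\big)^2\leq\varepsilon^2,\qquad Z:=\big|\alpha_1|G_1|-\alpha_2|G_2|\big| .\label{eq:Z}
\end{equation}
Let $\kappa:=(\E|G_1|)^2$, so that $\kappa=\pi/4$ for $\K=\C$ and $\kappa=2/\pi$ for $\K=\R$.

\begin{theorem}\label{thm:stable}
  Let $B$ have the $\varepsilon$-RGP, and suppose that $c:=\sqrt{1-\kappa}-\varepsilon>0$. Then for all $x,y\in\C^n$
  \begin{align}
    c\,d(x,y)\leq\Norm{|Bx|-|By|}_{L^2}&\leq d(x,y),\label{eq:bilip}\\
    \E_t\big||Bx|^2-|By|^2\big|&\geq c^2\,d(x,y)D(x,y).\label{eq:intens}
  \end{align}
\end{theorem}

\begin{proof}
  The upper bound holds because $B$ is an isometry. We have $\E Z^2=1-2\kappa\alpha_1\alpha_2\geq1-\kappa$. So
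  \eqref{eq:Z} gives $\Norm{\Delta_{x',y'}}_{L^2}\geq c$ for every normalized pair. Now apply Lemma~\ref{lem:orth}.
\end{proof}

By \cite{XXX24}, the ratio of the upper to the lower Lipschitz constant in \eqref{eq:bilip} is at least
$(1-\kappa)^{-1/2}$ for every frame. This is about $2.16$ in the complex case and $1.66$ in the real case.
Theorems~\ref{thm:rgp} and~\ref{thm:stable} come arbitrarily close to these values with $m=O(n)$. For the symmetrized
design, \eqref{eq:intens} with $u=x-y$ and $v=x+y$ implies the following bound for the circular convolution:
\begin{equation*}
  \Norm{\Sym u\circledast\Sym v}=\Norm{Bu\cdot Bv}_{L^2}\geq c^2\Norm{u}\Norm{v}\qquad\text{for all }u,v\in\C^n .
\end{equation*}
This is the lower RNMP bound of \cite{WJ13}, now with an absolute constant and without any sparsity assumption.

The transform length $m$ is a large multiple of $n$, but most of the magnitudes need not be observed.

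\begin{theorem}\label{thm:few}
  For every $\eta>0$ there are $\varepsilon,c>0$ with the following property. Let $B$ have the $\varepsilon$-RGP, and let
  the frequencies $t_1,\dots,t_k\in\Z_m$ be independent and uniform.
  \begin{enumerate}
    \item[(a)] If $k\geq(4+\eta)n$, then with probability at least $1-2e^{-ck}$ all $x,y\in\C^n$ satisfy
    \begin{align}
      \frac1k\sum_{l=1}^k\big||Bx(t_l)|-|By(t_l)|\big|&\geq c\,d(x,y),\label{eq:few1}\\
      \frac1k\sum_{l=1}^k\big||Bx(t_l)|^2-|By(t_l)|^2\big|&\geq c\,d(x,y)D(x,y).\label{eq:few2}
    \end{align}
    \item[(b)] Take $\eta=4$ and $1\leq s\leq n$. If $k\geq16\,rs\log(en/s)$, then with probability at least
    $1-2e^{-ck}$ the same inequalities hold for all $s$-sparse $x,y\in\C^n$.
  \end{enumerate}
\end{theorem}

Note that by Theorem~\ref{thm:rgp} the number $r$ in (b) can be taken to be an absolute constant. So (b) matches the
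order for subgaussian measurements in \cite{EM14}, for all $s$. The number $4$ in (a) cannot be lowered. Injectivity
alone requires $4n-O(\log n)$ measurements for $\K=\C$ \cite{HMW13} and $4n-1$ for $\K=\R$ \cite{BCE06}.

\begin{proof}
  Put $\sigma:=n$ in case (a) and $\sigma:=\min\{2s,n\}$ in case (b). Let $\gamma:=\eta/(40+10\eta)$. In both cases
  \begin{equation}
    4\sigma\leq(1-10\gamma)k\qquad\text{and}\qquad\binom n\sigma\leq2^k .\label{eq:k}
  \end{equation}
  Choose $\tau\in(0,1/10)$ with $1200\,\tau^\gamma/\gamma\leq1/e$, and let $\varepsilon:=\tau^{3/2}$. Let $\mathcal X$
  be the set of normalized pairs whose joint support has at most $\sigma$ elements. We show that, with probability at
  least $1-e^{-2\gamma^2k}-e^{-k}$,
  \begin{equation}
    \big|\{l:\Delta_{x',y'}(t_l)>\tau\}\big|\geq\gamma k\qquad\text{for all }(x',y')\in\mathcal X .\label{eq:goal}
  \end{equation}
  By Lemma~\ref{lem:orth} this proves the theorem with $c=\min\{\gamma\tau^2,2\gamma^2\}$.

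  \emph{Step 1: Few samples are large.} Let $\mathcal U$ be the set of $\sigma$-sparse vectors of norm at most one, and
  let $\zeta_1,\dots,\zeta_k$ be independent random signs. For the canonical basis vectors $e_j$ put
  $W_j:=\sum_l\zeta_l\,Ae_j(t_l)$. We claim that
  \begin{equation}
    \E\sup_{z\in\mathcal U}\Big|\frac1k\sum_l\zeta_l\,Az(t_l)\Big|
    \leq\frac1k\Big(\E\max_{|J|=\sigma}\sum_{j\in J}|W_j|^2\Big)^{1/2}\leq1 .\label{eq:width}
  \end{equation}
  The first inequality is Cauchy--Schwarz. In case (a) the second follows from $\E|W_j|^2=k$. In case (b) we use
  $|Ae_j|\leq\sqrt r$. The real and imaginary parts of $W_j$ are then subgaussian with variance proxy $rk$, so
  $\E\exp(|W_j|^2/(8rk))\leq2$. By Jensen's inequality,
  \begin{equation*}
    \exp\Big(\E\max_{|J|=\sigma}\frac1\sigma\sum_{j\in J}\frac{|W_j|^2}{8rk}\Big)
    \leq\frac1\sigma\sum_{j=1}^n\E\exp\frac{|W_j|^2}{8rk}\leq\frac{2n}\sigma .
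  \end{equation*}
  Hence the middle term of \eqref{eq:width} is at most $(8r\sigma\log(2n/\sigma)/k)^{1/2}\leq1$.

  Now put $K:=3/\gamma$ and
  \begin{equation*}
    \Xi:=\sup_{z\in\mathcal U}\frac1k\sum_l\min\big\{1,|\re Az(t_l)|/K\big\}.
  \end{equation*}
  Each summand has mean at most $1/K$ and is a $1/K$-Lipschitz function of $\re Az(t_l)$. Symmetrization, the contraction
  principle \cite[Ch.~11]{BLM13} and \eqref{eq:width} give $\E\Xi\leq1/K+2/K=\gamma$. Changing one $t_l$ changes $\Xi$ by
  at most $1/k$. By the bounded differences inequality \cite[Thm.~6.2]{BLM13}, $\Xi\leq2\gamma$ with probability at
  least $1-e^{-2\gamma^2k}$. Applying this bound to $z$ and $iz$, we find that every $z\in\mathcal U$ satisfies
  \begin{equation}
    |Bz(t_l)|\leq\sqrt2K\leq5/\gamma\qquad\text{for all but at most $4\gamma k$ indices }l .\label{eq:large}
  \end{equation}

  \emph{Step 2: Enough samples are not small on a net.} The density of $|G_1|$ is bounded by one, and
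  $\max\{\alpha_1,\alpha_2\}\geq1/\sqrt2$. So $\Pr(Z\leq3\tau)\leq9\tau$. With \eqref{eq:Z} and Chebyshev's inequality,
  every normalized pair satisfies
  \begin{equation*}
    \Pr\big(\Delta_{x',y'}(t_l)\leq2\tau\big)\leq9\tau+\varepsilon^2/\tau^2=10\tau .
  \end{equation*}
  This happens for at least $(1-9\gamma)k$ indices with probability at most $2^k(10\tau)^{(1-9\gamma)k}$.

  Put $\delta:=\gamma\tau/10$. The pairs in $\mathcal X$ supported in a given set of size $\sigma$ form a subset of the
  unit sphere of $\R^{4\sigma}$. This subset contains a $\delta$-net with at most $(3/\delta)^{4\sigma}$ points. By
  \eqref{eq:k}, the union bound over all these nets is at most
  \begin{equation*}
    \binom n\sigma\Big(\frac{30}{\gamma\tau}\Big)^{4\sigma}2^k(10\tau)^{(1-9\gamma)k}
    \leq\Big(\frac{1200\,\tau^\gamma}\gamma\Big)^k\leq e^{-k}.
  \end{equation*}
  Outside this event, every net pair has $\Delta(t_l)>2\tau$ for more than $9\gamma k$ indices.

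  \emph{Step 3: From the net to all pairs.} Any pair in $\mathcal X$ differs from a net pair by two $\sigma$-sparse
  vectors of norm at most $\delta$. By \eqref{eq:large}, the values of $\Delta(t_l)$ for the two pairs differ by at most
  $10\delta/\gamma=\tau$, except for at most $8\gamma k$ indices. This leaves at least $\gamma k$ indices in
  \eqref{eq:goal}.
\end{proof}

Without the truncation, the computation in Step 1 gives $\E\sup_{z\in\mathcal U}\frac1k\sum_l|Bz(t_l)|\leq6$. So the
upper Lipschitz constant belonging to \eqref{eq:few1} is bounded in expectation as well.

We turn to reconstruction from all $m$ magnitudes. The data are $b=|Bx|+e$, where $e$ is an arbitrary real function on
$\Z_m$. If $b=0$ we return zero. Otherwise let $\phi(\lambda):=\min\{1,|\lambda|\}$ and define the positive semidefinite
operator
\begin{equation*}
  Yz:=B^*\big(\phi(b/\Norm{b}_{L^2})\cdot Bz\big).
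\end{equation*}
We start from $z_0:=Y^qg$, where $g$ is a uniformly random unit vector, and run the iteration of \namen{Gerchberg} and
\namen{Saxton} \cite{GS72},
\begin{equation}
  z_{l+1}:=B^*\big(b\cdot\sgn(Bz_l)\big).\label{eq:gs}
\end{equation}
Here $\sgn\lambda:=\lambda/|\lambda|$ and $\sgn0:=0$. Spectral starts of this kind go back to \namen{Netrapalli},
\namen{Jain} and \namen{Sanghavi} \cite{NJS13}. Our local analysis follows that of \namen{Waldspurger} \cite{Wal18} for
Gaussian measurements.

\begin{theorem}\label{thm:algo}
  There are absolute constants $\varepsilon,C>0$ with the following property. Let $B$ have the $\varepsilon$-RGP and let
  $q=\lceil C\log n\rceil$. For every signal $x\in\C^n$ and every noise $e$, with probability at least $1-1/n$ over $g$,
  \begin{equation}
    d(z_l,x)\leq(4/5)^l\Norm{x}+C\Norm{e}_{L^2}\qquad\text{for all }l\geq1 .\label{eq:algo}
  \end{equation}
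\end{theorem}

For $m=O(n)$, the iterate $z_l$ is computed with $O\big(n\log n\,(\log n+l)\big)$ arithmetic operations.

\begin{proof}
  For $l\geq1$ we have $\Norm{z_l}\leq\Norm{x}+\Norm{e}_{L^2}$. So \eqref{eq:algo} holds with $C\geq1+2/\varepsilon$
  whenever $\Norm{e}_{L^2}\geq\varepsilon\Norm{x}$. By scaling we may therefore assume $\Norm{x}=1$ and
  $\Norm{e}_{L^2}\leq\varepsilon$.

  \emph{Step 1: Local contraction.} We claim that there is $\tau_*\in(0,1/16]$ such that, for small enough
  $\varepsilon$, all orthonormal pairs $x,v$ and all $\tau\in[0,\tau_*]$ satisfy
  \begin{equation}
    \Norm{\,|U|\sgn(U+\tau V)-U}_{L^2}\leq\tfrac34\tau,\qquad\text{where }(U,V):=(Bx,Bv).\label{eq:contract}
  \end{equation}
  Otherwise there are counterexamples with $\tau\to0$ and $\varepsilon\to0$. By \eqref{eq:rgp} we can realize them on
  one probability space so that $(U,V)\to(G_1,G_2)$ in mean square and, along a subsequence, almost surely. The function
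  $\sgn$ is smooth away from zero and $G_1\neq0$ almost surely. Hence
  \begin{equation*}
    \tau^{-1}\big|\,|U|\sgn(U+\tau V)-U\big|\longrightarrow\big|\im(G_2\,\overline{\sgn G_1})\big|
    \qquad\text{almost surely}.
  \end{equation*}
  The left side is at most $2|V|$, so the convergence also holds in mean square. The limit has norm $1/\sqrt2$ for
  $\K=\C$ and $0$ for $\K=\R$. Both are less than $3/4$, which proves the claim.

  Let $\tau_l$ be the tangent of the angle between the lines $\K z_l$ and $\K x$. Assume $\varepsilon\leq\tau_*/6$ and
  $\tau_l\leq\tau_*$. Then $z_l$ is a nonzero multiple of $x+\tau_lv$ for a unit vector $v\perp x$. By \eqref{eq:gs},
  \eqref{eq:contract} and $B^*B=I$, the next iterate is a unimodular multiple of a vector $x+h$ with
  \begin{equation*}
    \Norm{h}\leq\tfrac34\tau_l+\Norm{e}_{L^2}\leq\tfrac1{16}.
  \end{equation*}
  Consequently
  \begin{equation*}
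    \tau_{l+1}\leq\frac{\Norm{h}}{1-\Norm{h}}\leq\tfrac45\tau_l+\tfrac{16}{15}\Norm{e}_{L^2}\leq\tau_* .
  \end{equation*}
  If $\tau_0\leq\tau_*$, induction gives $\tau_l\leq(4/5)^l\tau_*+\frac{16}3\Norm{e}_{L^2}$, and so
  $d(z_{l+1},x)\leq\Norm{h}\leq(4/5)^{l+1}+5\Norm{e}_{L^2}$. It remains to show $\tau_0\leq\tau_*$.

  \emph{Step 2: The spectral start.} Put $\alpha:=\E\phi(|G_1|)$ and $\beta:=\E\,\phi(|G_1|)(|G_1|^2-1)$. The number
  $\beta$ is the covariance of two nonconstant nondecreasing functions of $|G_1|$, so $\beta>0$. Write an arbitrary unit
  vector as $w=w_1x+w_2v$ with a unit vector $v\perp x$. Take the coupling \eqref{eq:rgp} for the pair $x,v$ and let
  $G:=w_1G_1+w_2G_2$. Then
  \begin{equation*}
    \E\,\phi(|G_1|)|G|^2=\alpha+\beta|w_1|^2 .
  \end{equation*}
  In mean square, $Bw$ is within $\varepsilon$ of $G$, and $b/\Norm{b}_{L^2}$ is within $3\varepsilon$ of $|G_1|$. Since
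  $\phi$ is bounded by one and $1$-Lipschitz,
  \begin{equation*}
    \big|\langle Yw,w\rangle-\alpha-\beta|w_1|^2\big|
    \leq\E\big||Bw|^2-|G|^2\big|+3\varepsilon\,(\E|G|^4)^{1/2}\leq8\varepsilon .
  \end{equation*}
  Thus $Y=\alpha I+\beta P+E$, where $P$ is the orthogonal projection onto $\K x$ and $\Norm{E}\leq8\varepsilon$.

  Assume $8\varepsilon\leq\beta/4$. The largest eigenvalue $\lambda_1$ of $Y$ is then at least $\alpha+3\beta/4$, and all
  others lie in $[0,\alpha+\beta/4]$. A unit eigenvector $u$ for $\lambda_1$ satisfies
  $(\lambda_1-\alpha)(I-P)u=(I-P)Eu$. So the sine of its angle to $\K x$ is at most $11\varepsilon/\beta$.

  A real coordinate of $g$ has density at most $\sqrt{n/\pi}$. Hence $|\langle g,u\rangle|\geq n^{-2}$ with probability
  at least $1-1/n$. In that case the tangent of the angle between $\K Y^qg$ and $\K u$ is at most
  \begin{equation*}
    n^2\Big(\frac{\alpha+\beta/4}{\alpha+3\beta/4}\Big)^q .
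  \end{equation*}
  For $\varepsilon$ small enough and $C$ large enough, the sum of the two angles is at most $\arctan\tau_*$.
\end{proof}

\section{Conclusion}

Copying the entries of a signal into a zero-padded vector before one Fourier transform, as proposed by \namen{Walk} and
\namen{Jung}, becomes as stable as Gaussian measurement once there are sufficiently many copies at random positions. The
number of copies and the oversampling factor do not depend on the dimension, and one interleaver serves all signals. The
design works with or without symmetrization. It remains stable at any redundancy above four and at the usual compressive
rate for sparse signals.

We have not optimized $r$ or the oversampling factor, and the values given by our proofs are large. The fast algorithm
uses all $m$ magnitudes, whereas Theorem~\ref{thm:few} is only a stability statement. Finally, unlike the design in
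\cite{WJ13}, our interleaver is random. An explicit interleaver with property \eqref{eq:good} would make the designs in
Theorems~\ref{thm:stable} and~\ref{thm:algo} deterministic, and we leave its construction open.

\begin{thebibliography}{99}

\bibitem{BCE06} R.~Balan, P.~Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput.
Harmon. Anal.}, vol.~20, pp. 345--356, 2006.

\bibitem{HMW13} T.~Heinosaari, L.~Mazzarella, and M.~M. Wolf, ``Quantum tomography under prior information,''
\emph{Comm. Math. Phys.}, vol.~318, pp. 355--374, 2013.

\bibitem{BCMN14} A.~S. Bandeira, J.~Cahill, D.~G. Mixon, and A.~A. Nelson, ``Saving phase: Injectivity and stability for
phase retrieval,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~37, pp. 106--125, 2014.

\bibitem{CL14} E.~J. Cand\`es and X.~Li, ``Solving quadratic equations via PhaseLift when there are about as many
equations as unknowns,'' \emph{Found. Comput. Math.}, vol.~14, pp. 1017--1026, 2014.

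\bibitem{EM14} Y.~C. Eldar and S.~Mendelson, ``Phase retrieval: Stability and recovery guarantees,'' \emph{Appl. Comput.
Harmon. Anal.}, vol.~36, pp. 473--494, 2014.

\bibitem{XXX24} Y.~Xia, Z.~Xu, and Z.~Xu, ``Stability in phase retrieval: Characterizing condition numbers and the
optimal vector set,'' arXiv:2404.07515, 2024.

\bibitem{WJ13} P.~Walk and P.~Jung, ``Stable recovery from the magnitude of symmetrized Fourier measurements,''
arXiv:1310.5895, 2013.

\bibitem{WJP14} P.~Walk, P.~Jung, and G.~E. Pfander, ``On the stability of sparse convolutions,'' arXiv:1409.6874, 2014.

\bibitem{BCM13} A.~S. Bandeira, Y.~Chen, and D.~G. Mixon, ``Phase retrieval from power spectra of masked signals,''
arXiv:1303.4458, 2013.

\bibitem{CLS13} E.~J. Cand\`es, X.~Li, and M.~Soltanolkotabi, ``Phase retrieval from coded diffraction patterns,''
arXiv:1310.3240, 2013.

\bibitem{GKK14} D.~Gross, F.~Krahmer, and R.~Kueng, ``Improved recovery guarantees for phase retrieval from coded
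diffraction patterns,'' arXiv:1402.6286, 2014.

\bibitem{HL26} G.~Huang and S.~Li, ``PhaseLift for coded diffraction patterns: Optimal sampling rate,''
arXiv:2608.02450, 2026.

\bibitem{CJWX26} J.-F. Cai, Z.~Jin, T.~Wu, and R.~Xia, ``Stable recovery and benign overparameterized landscapes for
phase retrieval from coded diffraction patterns,'' arXiv:2609.30825, 2026.

\bibitem{CPT22} M.~Christ, B.~Pineau, and M.~A. Taylor, ``Examples of H\"older-stable phase retrieval,''
arXiv:2205.00187, 2022.

\bibitem{BM22} D.~Bartl and S.~Mendelson, ``Structure preservation via the Wasserstein distance,'' arXiv:2209.07058,
2022.

\bibitem{FLM77} T.~Figiel, J.~Lindenstrauss, and V.~D. Milman, ``The dimension of almost spherical sections of convex
bodies,'' \emph{Acta Math.}, vol.~139, pp. 53--94, 1977.

\bibitem{SZ47} R.~Salem and A.~Zygmund, ``On lacunary trigonometric series,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~33,
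pp. 333--338, 1947.

\bibitem{Bou89} J.~Bourgain, ``Bounded orthogonal systems and the $\Lambda(p)$-set problem,'' \emph{Acta Math.},
vol.~162, pp. 227--245, 1989.

\bibitem{DJM98} D.~Divsalar, H.~Jin, and R.~J. McEliece, ``Coding theorems for `turbo-like' codes,'' in \emph{Proc. 36th
Allerton Conference}, 1998, pp. 201--210.

\bibitem{Vil09} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{AAFG24} W.~Alharbi, S.~Alshabhi, D.~Freeman, and D.~Ghoreishi, ``Locality and stability for phase retrieval,''
\emph{Sampl. Theory Signal Process. Data Anal.}, vol.~22, 2024.

\bibitem{FOPT24} D.~Freeman, T.~Oikhberg, B.~Pineau, and M.~A. Taylor, ``Stable phase retrieval in function spaces,''
\emph{Math. Ann.}, vol.~390, 2024.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press,
2013.

\bibitem{GS72} R.~W. Gerchberg and W.~O. Saxton, ``A practical algorithm for the determination of phase from image and
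diffraction plane pictures,'' \emph{Optik}, vol.~35, pp. 237--246, 1972.

\bibitem{NJS13} P.~Netrapalli, P.~Jain, and S.~Sanghavi, ``Phase retrieval using alternating minimization,'' in
\emph{Advances in Neural Information Processing Systems}, vol.~26, 2013.

\bibitem{Wal18} I.~Waldspurger, ``Phase retrieval with random Gaussian sensing vectors by alternating projections,''
\emph{IEEE Trans. Inform. Theory}, vol.~64, pp. 3301--3312, 2018.

\end{thebibliography}

\end{document}
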